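# Hamiltonian testing can miss the Heisenberg limit down to precision $2^{-n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much forward evolution time is needed to test whether an $n$-qubit Hamiltonian of operator norm at most one lies in the span of a given set of Pauli operators, or is $\varepsilon$-far from that span in normalized Frobenius norm. The best known lower bound is $\Omega(\min\{1/\varepsilon^2,2^{n/2}/\varepsilon\})$.

We show that there is a (non-explicit) set for which the time is $\Omega(n^{-7}\min\{1/\varepsilon^2,2^{n}/\varepsilon\})$. Up to logarithmic factors, quadratic scaling therefore persists until $\varepsilon=2^{-n}$, and for no set does it persist further. More generally, the worst case over sets of at most $s$ operators is $\min\{1/\varepsilon^2,\sqrt{s+2^n}/\varepsilon\}$, up to a factor $O(n^7)$. Our upper bound also shows that the known lower bound for testing $k$-locality is tight at high precision when $k\le n/8$.

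The lower bound follows from the hardness of distinguishing two Gaussian ensembles of noncommuting Hamiltonians.

## 1 Introduction

Many questions about an unknown Hamiltonian $H$ ask whether it fits a linear model. Given a real subspace $V$ of Hermitian operators containing the identity, we must decide whether $H\in V$ or $H$ is $\varepsilon$-far from $V$. The main example, introduced by Bluhm, Caro and Oufkir [BCO24], is the span $V_{\mathcal S}$ of a set $\mathcal S$ of Pauli operators. Taking the operators of weight at most $k$ gives locality testing, and taking $\mathcal S=\{I\}$ gives certification of the zero Hamiltonian.

With access to $e^{-itH}$ for $t\ge0$ only, both problems can be solved in total time $O(1/\varepsilon^2)$ [KL25, ST25]. Escudero Gutiérrez, Lee and Zur [ELZ26] and, independently, Allen, Caro, Chen, Gur and Lowe [ACC+26] proved the lower bound
$$\Omega\big(\min\{1/\varepsilon^2,\ 2^{n/2}/\varepsilon\}\big).\tag{1}$$
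This excludes the Heisenberg scaling $1/\varepsilon$ as long as $\varepsilon\ge2^{-n/2}$. The first of these papers asks for the largest $c$ such that the quadratic bound survives at $\varepsilon=2^{-cn}$. For certification the answer is $1/2$ [ACC+26]. The extensions of (1) to other properties and to tolerant testing [KK26] have the same dependence on the dimension. This suggests the following question.

> *Is $2^{n/2}/\varepsilon$ forward evolution time enough to test every linear model?*

We show that it is not, and we determine how far (1) can be improved.

### 1.1 Our results

Throughout, $\|H\|_{\rm op}\le1$ and distance is measured by $\|H\|_2=\sqrt{2^{-n}\operatorname{Tr}H^2}$. We write $T(V,\varepsilon)$ for the optimal forward evolution time for testing $V$. Every set $\mathcal S$ contains the identity.

#### 1.1.1 Some Pauli supports are much harder to test than certification

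Our main result is proved in Theorem 4.3.

**Result 1.** *For every $n$ and $1\le s\le4^n$, there is a set $\mathcal S$ of at most $s$ Pauli operators such that, for all $0<\varepsilon\le1/2$,*
$$T(V_{\mathcal S},\varepsilon)=\Omega\left(\frac{\mu}{\varepsilon\log^7(2\mu)}\right),\qquad \mu=\min\{1/\varepsilon,\sqrt s\}.$$

For $s=4^n$ and $\varepsilon=2^{-n}$ this is $\Omega(4^n/n^7)$, whereas (1) gives $\Omega(2^{3n/2})$. With time reversal, every $V$ can be tested in time $O(1/\varepsilon)$ (Remark 5.3). The advantage of time reversal in this norm can therefore reach $2^n/\mathrm{poly}(n)$, nearly the square of the advantage known before.

The set $\mathcal S$ is chosen at random. For subspaces that need not be spanned by Pauli operators, we reduce the loss from $n^7$ to $\sqrt n$ at high precision (Theorem 4.4).

A bound of order $2^n/\varepsilon$ also appears in [ACC+26], for certification in *operator* norm. That problem has a weaker promise, and the bound does not carry over to our norm.

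#### 1.1.2 No linear model is substantially harder

The matching upper bound is Theorem 5.1.

**Result 2.** *If $V$ is contained in the span of $s$ Pauli operators, then*
$$T(V,\varepsilon)=O\big(\min\{1/\varepsilon^2,\ \sqrt{s+2^n}/\varepsilon\}\big).$$

In particular, time $O(2^n/\varepsilon)$ suffices for every $V$. Results 1 and 2 and the bound (1) determine the worst case over sets of size at most $s$, for all $\varepsilon<1/8$, up to a factor $O(n^7)$. They show that (1) can be improved in the worst case once $s\gg 2^n\,\mathrm{poly}(n)$, and cannot be improved when $s=O(2^n)$. The latter case includes $k$-locality with $k\le n/8$, which is the range treated in [ELZ26]. For those $k$, the answer to their question is $c=1/2$.

#### 1.1.3 Our main technical result

We call a space $K$ of $D\times D$ Hermitian matrices *$r$-rigid* if no matrix in its complex span has more than half of its squared Frobenius norm in $r$ singular values. Result 1 follows from the next statement, made precise in Theorem 3.9.

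**Result 3.** *Let $K$ be $r$-rigid and let $H=I\otimes A+Z\otimes(L+E)$, where $Z$ is a Hermitian unitary. Let the Hermitian matrices $A$ and $L\in K^\perp$ be Gaussian, with coordinates of variance a large constant times $D$. Distinguishing $E=0$ from a Gaussian $E\in K$, with coordinates of variance a small constant times $1/(D\log D)$, requires forward evolution time greater than $r$.*

### 1.2 Technical overview

Both proofs of (1) compare one fixed Hamiltonian with a random ensemble. No such comparison can go beyond $2^{n/2}/\varepsilon$, because a certification algorithm solves it in that time. We therefore make the yes-instance random as well, through $A$ and $L$.

As in [ELZ26], we purify the randomness. We then take the Fourier transform of the purifying register, as in compressed oracle arguments [Zha19, TW25]. The register now holds matrices $(S,Y)$ dual to $(A,L)$. Informally, $S$ adds up the density matrices on which the algorithm has queried, so it is a matrix version of the occupation times in [ACC+26]. Let $X$ be the same sum with signs given by $Z$. The register $Y$ records the component of $X$ in $K^\perp$, while $E$ is sensitive to the component in $K$.

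Forward evolution can only increase $S$. After time $r$, it has at most $r$ large eigenvalues, and so does $X$. Rigidity then lets us estimate the missing component of $X$ from $(S,Y)$ by weighted least squares, in the spirit of low-rank matrix recovery [RFP10]. The effect of $E$ that this estimate predicts is essentially a phase on the purifying register, which the algorithm cannot see.

A quantum algorithm has no definite value of $X$, so we replace $X$ by the gradient $\xi$ of the purified state. Our progress function is the squared norm of $\xi$ weighted by $S^{-1}$, and it grows at rate at most one. This controls the first derivative of the state in $E$. The second derivative is controlled by the dissipation terms in the same computation, which is an instance of Kato's commutator method [Kat68]. The correction term of [ELZ26] uses dissipation similarly in the diagonal setting. Together, these estimates bound the Laplacian of the acceptance probability by $O(D\log D)$.

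### 1.3 Future directions

We do not show that $k$-locality itself is ever harder than certification. By Corollary 5.2 this would require $k>n/6$, and that range remains open. It would also be interesting to find an explicit set achieving Result 1, and to determine which logarithmic factors are necessary.

## 2 Preliminaries

### 2.1 Notation

Logarithms are in base two, and $c,C,c_1,\dots$ are positive absolute constants. Let $\mathsf M$ be the space of complex $D\times D$ matrices, with inner product $\langle X,X'\rangle=\operatorname{Tr}(X^\dagger X')$ and unnormalized Frobenius norm $\|\cdot\|_F$. Let $\mathsf H\subset\mathsf M$ be the real subspace of Hermitian matrices. A standard Gaussian $\Gamma\in\mathsf H$ has independent $N(0,1)$ coordinates in an orthonormal basis.

### 2.2 Problem and access model

An algorithm acts on a finite-dimensional register $\mathcal A$, which contains the $n$ qubits on which $H$ acts. It alternates $H$-independent unitaries, called gates, with queries $e^{-it_jH}$, where $t_j\ge0$. It then measures a projector $\mathsf P$ to decide whether to accept. Its total evolution time is $T=\sum_jt_j$.

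Experiments with adaptively chosen durations reduce to this model with the same worst-case time and arbitrarily small error. As in [ELZ26], one rounds the durations down to a fine grid and defers measurements. Branches that have finished then make their remaining queries on a spare register.

**Definition 2.1.** Let $V\ni I$ be a real subspace of $n$-qubit Hamiltonians. A tester for $(V,\varepsilon)$ receives $H$ with $\|H\|_{\rm op}\le1$. With probability at least $2/3$, it must accept if $H\in V$ and reject if $\operatorname{dist}(H,V):=\min_{H'\in V}\|H-H'\|_2>\varepsilon$. We let $T(V,\varepsilon)$ be the infimum of the total evolution times of such testers.

### 2.3 Useful inequalities

We use three standard facts.

* A standard Gaussian $\Gamma\in\mathsf H$ has $\mathbb E\|\Gamma\|_{\rm op}=O(\sqrt D)$. By Jensen's inequality, so does its orthogonal projection onto any subspace.
* (Bernstein.) A real polynomial $f$ of degree at most $j$ satisfies $|f'(0)|\le(j/a)\max_{[-a,a]}|f|$. By taking inner products, this also holds for coefficients in a Hilbert space.
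* (Lévy.) A $1$-Lipschitz function on the unit sphere of $\mathbb R^N$ exceeds its mean by $1/8$ with probability at most $2e^{-cN}$.

We also use Liu's restricted isometry theorem, with isometry constant $1/2$.

**Lemma 2.2** ([Liu11, Theorem 2.1]). *Let $D$ be a power of two, let $r\ge2$, and let $CrD\log^6D\le m\le D^2$. Draw $P_1,\dots,P_m$ independently and uniformly from the Pauli operators on $\mathbb C^D$. With probability at least $1/2$, every $X\in\mathsf M$ of rank at most $r$ satisfies*
$$\frac14\|X\|_F^2\le\frac Dm\sum_{i=1}^m|\operatorname{Tr}(P_iX)|^2\le\frac94\|X\|_F^2 .$$

## 3 Detecting a random perturbation in a rigid subspace is hard

### 3.1 The random Hamiltonians

**Definition 3.1.** A subspace $K\subseteq\mathsf H$ is *$r$-rigid* if $\|WQ\|_F^2\le\frac12\|W\|_F^2$ for all $W\in K_{\mathbb C}:=K+iK$ and all orthogonal projectors $Q$ of rank at most $r$.

Fix integers $D\ge2$ and $1\le r\le D$, and an $r$-rigid subspace $K$ of dimension $m\ge1$. Let $K^\perp$ be its orthogonal complement in $\mathsf H$. Let $\Pi$ be the orthogonal projection of $\mathsf M$ onto $K_{\mathbb C}$; it commutes with taking adjoints. Choose an orthonormal basis $F_1,\dots,F_{D^2}$ of $\mathsf H$ whose first $m$ elements span $K$. The index $\alpha$ always ranges over $1,\dots,m$.

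Let $Z$ be a Hermitian unitary on another register, and define
$$H(A,L,E)=I\otimes A+Z\otimes(L+E),\qquad (A,L)\in\mathcal X:=\mathsf H\oplus K^\perp,\quad E\in K.$$
For independent standard Gaussians $\Gamma_1,\Gamma_2,\Gamma_3$, we take
$$A=\kappa\sqrt D\,\Gamma_1,\qquad L=\kappa\sqrt D\,(I-\Pi)\Gamma_2,\tag{2}$$
where $\kappa$ is an absolute constant chosen below. Our two ensembles have $E=0$ and $E=\sigma\Pi\Gamma_3$. We rescale them to meet the norm promise in Section 4.

### 3.2 The progress function

Fix an algorithm with total time $T\le r$. The variable $t\in[0,T]$ counts elapsed query time, and the gates act instantaneously. We regard $Z$ and all $D\times D$ matrices as operators on $\mathcal A$. Thus $Z$ commutes with these matrices.

#### 3.2.1 Purifying the randomness

We purify $(A,L)$ and keep $E\in K$ as a parameter. Let $\mathcal F$ be the unitary Fourier transform on $L^2(\mathcal X)$ with kernel proportional to $e^{i\operatorname{Tr}(AS+LY)}$. Given a unit vector $\phi\in L^2(\mathcal X)$, define the following function of $(S,Y)\in\mathcal X$:
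$$\Psi_E(t)=\mathcal F\big[(\mathcal F^{-1}\phi)(A,L)\ \psi_{H(A,L,E)}(t)\big]\in L^2(\mathcal X;\mathcal A).$$
Here $\psi_H(t)$ is the state of the algorithm on input $H$. By Plancherel's theorem,
$$p(E):=\|\mathsf P\Psi_E(T)\|^2$$
is the acceptance probability when $(A,L)$ has density $|\mathcal F^{-1}\phi|^2$.

The distribution (2) is obtained from the function $\phi_0\ge0$ for which $\phi_0^2$ is the density of $(2I+\tau\Gamma_1,\ \tau(I-\Pi)\Gamma_2)$, where $\tau=1/(2\kappa\sqrt D)$. With probability $1-O(1/\kappa)$, both $\tau\Gamma_1$ and $\tau\Gamma_2$ have operator norm below $1/2$. In that case, this random point lies in the bounded open convex set
$$\Omega=\{(S,Y):\ S\prec3I,\text{ and }S\pm X\succ I\text{ for some }X\in Y+K\}.$$
Fix $\kappa$ so large that some unit vector $\phi\in C_c^\infty(\Omega)$ satisfies $\|\phi-\phi_0\|\le1/100$. We work with this $\phi$. For every $E$, the number $p(E)$ is then within $1/50$ of the acceptance probability under (2).

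We now drop the subscript $E$. **All estimates below are uniform in $E\in K$.** Between gates, the Schrödinger equation reads $\mathcal D\Psi=0$, where
$$\mathcal D=\partial_t+\sum_aF_a\,\partial_{S_a}+\sum_{a>m}ZF_a\,\partial_{Y_a}+iZE .$$
We also apply $\mathcal D$ to functions with values in $\mathcal A\otimes\mathsf M$, and call $\mathsf M$ the *label*. For a smooth function $f(S,Y)$ whose values are scalars, labels or operators on labels, put
$$\nabla f=\sum_aF_a\otimes\partial_{S_a}f+\sum_{a>m}ZF_a\otimes\partial_{Y_a}f .$$
The product rule and integration by parts give
$$\mathcal D(fv)=f\,\mathcal Dv+(\nabla f)v,\qquad\frac{d}{dt}\langle v,w\rangle=\langle\mathcal Dv,w\rangle+\langle v,\mathcal Dw\rangle.\tag{3}$$
Gates commute with every such $f$ and with derivatives in $E$. Hence none of the inner products that we differentiate changes at a gate, and we may integrate (3) over all of $[0,T]$.

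The purifying register moves inside the closed convex cone
$$\mathcal C=\{(S,Y):\ -S\preceq X\preceq S\text{ for some }X\in Y+K\}.$$
Let $\mathcal C_1$ be its compact slice $\operatorname{Tr}S=1$, and let $\Omega_r=\overline\Omega+\{(S,Y)\in\mathcal C:\operatorname{Tr}S\le r\}$.

**Lemma 3.2 (Finite propagation).**

1. *For a real function $f$ and a unit vector $u\in\mathcal A$, the number $\langle u,(\nabla f)u\rangle$ is the derivative of $f$ in some direction in $\mathcal C_1$.*
2. *A solution of $\mathcal Dv=0$ that is smooth and compactly supported at one time is so at all times. The state $\Psi(t)$ and its derivatives in $E$ are supported in $\Omega_r$.*

*Proof.* Let $\rho_\pm$ be the unnormalized reduced states on $\mathbb C^D$ of the components of $u$ with $Z=\pm1$. The direction in the first claim is $(\rho_++\rho_-,\ (I-\Pi)(\rho_+-\rho_-))$.

For the second claim, note that in the variables $(A,L)$ the evolution multiplies by a unitary with bounded derivatives of every order. So $v$ remains a Schwartz function. Suppose $v(t_0)$ has compact support. Let $\ell$ be a linear functional, with maximum $a$ on that support and maximum $b$ on $\mathcal C_1$. Take a smooth nondecreasing $\theta$ that vanishes exactly on $(-\infty,0]$ and is constant on $[1,\infty)$.

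By the first claim, $f=\theta(\ell-a-b(t-t_0))$ satisfies $\partial_tf+\nabla f\preceq0$. By (3), $\langle v,fv\rangle$ stays zero for $t\ge t_0$. Since $\ell$ is arbitrary,
$$\operatorname{supp}v(t)\subseteq\operatorname{conv}(\operatorname{supp}v(t_0))+(t-t_0)\mathcal C_1 .$$
The case $t\le t_0$ is symmetric, and gates do not change supports. Taking $v=\Psi$ and $t_0=0$ gives the last statement. ∎

#### 3.2.2 The definition of the progress function

Define $B:\mathcal A\to\mathcal A\otimes\mathsf M$ by $Bv=\sum_aF_av\otimes F_a$. Then
$$B^\dagger(v\otimes X)=Xv,\qquad\|B\|_{\rm op}=\sqrt D .$$
For $S\succ0$, let $G$ be the positive operator $X\mapsto XS^{-1}$ on labels. Since $\sum_aF_a\otimes F_a$ is the swap operator, we have $\sum_aF_av\otimes XF_a=\sum_aF_aXv\otimes F_a$. This says that $\nabla(G^{-1})=BB^\dagger$, and therefore
$$\nabla G=-GBB^\dagger G.\tag{4}$$

Let $\partial_\alpha$ be the derivative with respect to $E$ in the direction $F_\alpha$. We define the gradient $\xi$ and the progress function $\mathcal P$ by
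$$\xi=\Psi\otimes Y+\sum_\alpha i\partial_\alpha\Psi\otimes F_\alpha,\qquad\mathcal P(t)=\langle\xi,G\xi\rangle .$$
Differentiating $\mathcal D\Psi=0$ gives $\mathcal D(i\partial_\alpha\Psi)=ZF_\alpha\Psi$. Together with (3), this yields
$$\mathcal D\xi=BZ\Psi.\tag{5}$$

Next we define the least squares estimate. Let $M$ be the inverse of $\Pi G\Pi$ on $K_{\mathbb C}$, extended by zero on the orthogonal complement. Then $MG$ is the projection onto $K_{\mathbb C}$ that is orthogonal for $\langle\cdot,G\,\cdot\rangle$. Set
$$\widehat X=Y-MGY,\qquad N=\widehat X-\widehat X^\dagger\in K_{\mathbb C}.$$
The matrix $\widehat X$ minimizes $\langle X,GX\rangle$ over $Y+K_{\mathbb C}$. It need not be Hermitian, so there are two residuals to consider:
$$W=\xi-\Psi\otimes\widehat X=MG\xi,\qquad\widetilde W=\xi-\Psi\otimes\widehat X^\dagger=W+\Psi\otimes N .$$

The next lemma is the only place where rigidity is used.

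**Lemma 3.3 (Consequences of rigidity).** *At every point of $\mathcal C$ with $S\succ0$, some $X\in Y+K$ satisfies $\langle X,GX\rangle\le\operatorname{Tr}S$. On $\Omega_r$,*
$$G\preceq I,\qquad\operatorname{Tr}S\le4D,\qquad\Pi G\Pi\succeq\tfrac18\Pi,\qquad\|N\|_F^2\le128D .$$
*On $\Omega$, we also have $\|Y\|_F\le2\sqrt D$ and $\|\widehat X\|_F\le8\sqrt D$.*

*Proof.* If $-S\preceq X\preceq S$, then $X=S^{1/2}US^{1/2}$ for a Hermitian contraction $U$. Hence $XS^{-1}X\preceq S$, which proves the first claim.

We have $\Omega_r\subseteq(I,0)+\mathcal C$. On $\Omega_r$, moreover, $I\preceq S\preceq3I+S'$ for some $S'\succeq0$ of trace at most $r$. This gives the first two bounds. The spectral projector $Q$ of $S'$ for eigenvalues above $1$ has rank at most $r$, and $S^{-1}\succeq(I-Q)/4$. Rigidity now gives the third bound.

With $X$ as in the first claim, $\widehat X=X-MGX$. Therefore $\|\widehat X-X\|_F^2\le8\langle X,GX\rangle\le32D$. As $X$ is Hermitian, the bound on $N$ follows. On $\Omega$ we can choose $X$ with $\|X\|_{\rm op}\le2$, which gives the last two bounds. ∎

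### 3.3 The progress growth is bounded

Write $\|v\|_T^2=\int_0^T\|v(t)\|^2dt$. We will need a family of weights in addition to $G$. For real $z$ with $|z|\le1/32$, define in a neighborhood of $\Omega_r$
$$M_z=\sum_{j\ge0}(-z)^jM^{j+1},\qquad G_z=G-GM_zG .$$
Thus $M_z$ inverts $\Pi G\Pi+z$ on $K_{\mathbb C}$.

**Lemma 3.4.** *For all $t\le T$ and $|z|\le1/32$,*
$$\mathcal P(t)\le5D,\qquad\|W(t)\|^2\le40D,\qquad\|\widetilde W(t)\|\le18\sqrt D,\qquad\|B^\dagger G_z\xi\|_T\le5\sqrt D .$$

*Proof.* By (3), (4) and (5),
$$\frac d{dt}\langle\xi,G\xi\rangle=2\operatorname{Re}\langle B^\dagger G\xi,Z\Psi\rangle-\|B^\dagger G\xi\|^2=1-\|Z\Psi-B^\dagger G\xi\|^2.\tag{6}$$
Since $\xi(0)=\Psi(0)\otimes Y$, Lemma 3.3 gives $\mathcal P(0)\le4D$. Hence $\mathcal P(t)\le4D+T\le5D$. The bounds on the residuals follow from $\|MG\xi\|^2\le8\mathcal P$ and the bound on $N$.

Every partial derivative satisfies $\partial M_z=-M_z(\partial G)M_z$. Consequently $\partial G_z=(I-GM_z)(\partial G)(I-M_zG)$, and (4) gives $\nabla G_z=-G_zBB^\dagger G_z$. So (6) also holds with $G_z$ in place of $G$.

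The nonzero eigenvalues of $G^{1/2}M_zG^{1/2}$ are $\lambda/(\lambda+z)\in[0,2]$, where $\lambda\ge1/8$ runs over the eigenvalues of $\Pi G\Pi$ on $K_{\mathbb C}$. Thus $-G\preceq G_z\preceq G$. Integrating (6) for $G_z$ gives
$$\|Z\Psi-B^\dagger G_z\xi\|_T^2\le T+\mathcal P(0)+\mathcal P(T)\le10D .$$
The last claim follows because $\|Z\Psi\|_T\le\sqrt D$. ∎

### 3.4 The second-order term is bounded

Let $x_\alpha=\langle F_\alpha,\widehat X\rangle$ and $\mathsf d_\alpha=i\partial_\alpha-\overline{x_\alpha}$, so that $\widetilde W=\sum_\alpha\mathsf d_\alpha\Psi\otimes F_\alpha$. The Laplacian of $p$ also involves
$$\Theta=\sum_\alpha\mathsf d_\alpha^2\Psi .$$
We first compute how $\Theta$ evolves. Let $h=Z-\widehat XS^{-1}$, which is an operator on $\mathcal A$ depending on $(S,Y)$.

**Lemma 3.5.** $\mathcal D\Theta=2h^\dagger B^\dagger GM\widetilde W$.

*Proof.* We have $\partial_{Y_a}\widehat X=(I-MG)F_a$ for $a>m$, while $(I-MG)F_\alpha=0$. Differentiating $\Pi G\widehat X=0$ gives $\partial_{S_a}\widehat X=-M(\partial_{S_a}G)\widehat X$. By (4),
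$$\nabla\widehat X=(I-MG)BZ+MGB\,\widehat XS^{-1}=BZ-MGBh .$$
Taking components, $MGBh\,v=\sum_\alpha R_\alpha v\otimes F_\alpha$, where $R_\alpha=ZF_\alpha-\nabla x_\alpha$.

By (3), $\mathcal D\mathsf d_\alpha=\mathsf d_\alpha\mathcal D+R_\alpha^\dagger$. The operator $R_\alpha^\dagger$ does not depend on $E$, so it commutes with $\mathsf d_\alpha$. Therefore
$$\mathcal D\Theta=2\sum_\alpha R_\alpha^\dagger\mathsf d_\alpha\Psi=2(MGBh)^\dagger\widetilde W.\qquad∎$$

We bound the two factors $B^\dagger GM\widetilde W$ and $h$ on average over time. Both bounds use the scalar functions
$$q_z(S,Y)=\min_{X\in Y+K_{\mathbb C}}\Big(\langle X,GX\rangle+\frac z2\|X-X^\dagger\|_F^2\Big).$$

**Lemma 3.6.** *Let $|z|\le1/32$. In a neighborhood of $\Omega_r$, the minimizer $X_z$ is unique and smooth, and*
$$\nabla q_z=I-(Z-X_zS^{-1})^\dagger(Z-X_zS^{-1}).\tag{7}$$
*For $z=0$, this holds whenever $S\succ0$. Moreover, $\|X_zS^{-1}\Psi\|_T\le5\sqrt D$.*

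*Proof.* On $\Omega_r$, the quadratic part of the objective in a direction $w\in K_{\mathbb C}$ is at least $(1/8-2|z|)\|w\|_F^2$. So the objective is strictly convex near $\Omega_r$. For $z=0$ it is strictly convex whenever $S\succ0$. The stationarity condition is $\Pi GX_z=-z(X_z-X_z^\dagger)$, or equivalently
$$X_z=\widehat X-zM(X_z-X_z^\dagger).\tag{8}$$

Put $u=X_zS^{-1}$. By stationarity, $\Pi u$ is anti-Hermitian, so $u+u^\dagger\in K^\perp$. To differentiate the minimum, we may write $X=Y+w$ and hold $w$ fixed at its optimal value. The penalty term depends only on $w$. Hence
$$\partial_{S_a}q_z=-\operatorname{Tr}(F_au^\dagger u),\qquad\partial_{Y_a}q_z=\operatorname{Tr}\big(F_a(u+u^\dagger)\big).$$
It follows that $\nabla q_z=Z(u+u^\dagger)-u^\dagger u$, which is (7).

On $\Omega_r$, equation (8) and $\|M\|_{\rm op}\le8$ give $\|X_z-X_z^\dagger\|_F\le2\|N\|_F$. Thus $q_z\ge-8D$. The Hermitian matrix from Lemma 3.3 shows that $q_z\le4D$. Integrating the derivative of $\langle\Psi,q_z\Psi\rangle$, we get
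$$\|(Z-X_zS^{-1})\Psi\|_T^2\le T+12D\le13D .$$
The triangle inequality completes the proof. ∎

The first factor turns out to be the derivative in $z$ of quantities that we have already bounded.

**Lemma 3.7.** $\|B^\dagger GM\widetilde W\|_T=O(\sqrt D\log D)$.

*Proof.* Let $f(z)=B^\dagger G_z\xi-X_zS^{-1}\Psi$. By Lemmas 3.4 and 3.6, $\|f(z)\|_T\le10\sqrt D$ for real $z$ with $|z|\le1/32$.

Iterating (8) gives $X_z=\sum_jz^jX^{(j)}$ on $\Omega_r$, where $X^{(0)}=\widehat X$ and $X^{(j+1)}=-M(X^{(j)}-X^{(j)\dagger})$. In particular, $X^{(1)}=-MN$ and $\|X^{(j)}\|_F\le16^j\|N\|_F/2$ for $j\ge1$. So $f(z)=\sum_jz^jf_j$, with
$$f_j=B^\dagger G\big((-1)^{j-1}M^jW-\Psi\otimes X^{(j)}\big)\qquad(j\ge1).$$
The linear coefficient is $f_1=B^\dagger GM\widetilde W$. Using $\|B\|_{\rm op}=\sqrt D$ and $T\le D$, we have the crude bound
$$\|f_j\|_T\le D\big(8^j\sqrt{40D}+16^j\sqrt{32D}\big)\le9\cdot16^jD^{3/2}\qquad(j\ge1).$$
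Truncating the series at degree $\lceil\log D\rceil$ therefore changes $f$ by at most $9\sqrt D$ on $[-1/32,1/32]$. Bernstein's inequality, applied to the truncation, gives $\|f_1\|_T\le32\lceil\log D\rceil\cdot19\sqrt D$. ∎

**Lemma 3.8.** $|\langle\mathsf P\Psi(T),\Theta(T)\rangle|=O(D\log D)$.

*Proof.* Let $\eta(t)$ be obtained by running the evolution, including the gates, backward from $\eta(T)=\mathsf P\Psi(T)$. Then $\mathcal D\eta=0$ and $\|\eta\|\le1$. We claim that
$$\|\mathbf 1_{\Omega_r}h\eta\|_T^2\le4D.\tag{9}$$

The function $g=\operatorname{Tr}S-q_0$ is smooth where $S\succ0$, and (7) gives $\nabla g=h^\dagger h$ there. By Lemma 3.3, $0\le g\le\operatorname{Tr}S$ at points of $\mathcal C$ with $S\succ0$.

The support of $\eta$ may leave $\mathcal C$, so we need a cutoff. Let $\chi$ be the convolution of the indicator of $(I/2,0)+\mathcal C$ with a smooth probability density supported in the ball of radius $1/8$ about zero. The ball of that radius about $(I/4,0)$ lies in $\mathcal C$. Hence $\chi$ is supported in $(I/4,0)+\mathcal C$ and equals one on $(I,0)+\mathcal C\supseteq\Omega_r$.

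Since $\chi$ is nondecreasing in every direction of $\mathcal C$, Lemma 3.2 gives $\nabla\chi\succeq0$. So $\chi g$, extended by zero, is smooth and nonnegative, and
$$\nabla(\chi g)=\chi h^\dagger h+g\nabla\chi\succeq\mathbf 1_{\Omega_r}h^\dagger h .$$
Integrating the derivative of $\langle\eta,\chi g\eta\rangle$ proves (9), because $\chi g\le4D$ on the support of $\eta(T)$.

Finally, $\widetilde W$ is supported in $\Omega_r$. By (3), Lemma 3.5 and Cauchy–Schwarz,
$$|\langle\eta(T),\Theta(T)\rangle|\le\|\Theta(0)\|+2\,\|\mathbf 1_{\Omega_r}h\eta\|_T\,\|B^\dagger GM\widetilde W\|_T .$$
The vector $\Theta(0)=\sum_\alpha\overline{x_\alpha}^{\,2}\Psi(0)$ has norm at most $64D$ by Lemma 3.3. Now apply (9) and Lemma 3.7. ∎

### 3.5 Putting everything together

**Theorem 3.9.** *Let $K$ be $r$-rigid, with $D\ge2$ and $1\le r\le D$, and draw $(A,L)$ from (2). For every algorithm with forward evolution time at most $r$, the average acceptance probabilities on $H(A,L,0)$ and $H(A,L,\sigma\Pi\Gamma_3)$ differ by at most $1/25+O(\sigma^2D\log D)$.*

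*Proof.* We evaluate all states at time $T$. We have
$$i\partial_\alpha\Psi=\overline{x_\alpha}\Psi+\mathsf d_\alpha\Psi,\qquad-\partial_\alpha^2\Psi=\overline{x_\alpha}^{\,2}\Psi+2\overline{x_\alpha}\,\mathsf d_\alpha\Psi+\mathsf d_\alpha^2\Psi .$$
Substitute these into $\frac12\partial_\alpha^2p=\|\mathsf P\partial_\alpha\Psi\|^2+\operatorname{Re}\langle\mathsf P\Psi,\partial_\alpha^2\Psi\rangle$. The projector $\mathsf P$ commutes with the scalar functions $x_\alpha$, so their real parts cancel. With $N_\alpha=x_\alpha-\overline{x_\alpha}$, what remains is
$$\tfrac12\partial_\alpha^2p=\tfrac12\|N_\alpha\mathsf P\Psi\|^2+2\operatorname{Re}\langle\mathsf P\Psi,N_\alpha\mathsf d_\alpha\Psi\rangle+\|\mathsf P\mathsf d_\alpha\Psi\|^2-\operatorname{Re}\langle\mathsf P\Psi,\mathsf d_\alpha^2\Psi\rangle .$$
Sum over $\alpha$, using $\sum_\alpha|N_\alpha|^2=\|N\|_F^2\le128D$. By Lemmas 3.4 and 3.8, the Laplacian of $p$ satisfies
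$$\tfrac12|\Delta p(E)|\le64D+2\sqrt{128D}\,\|\widetilde W\|+\|\widetilde W\|^2+|\langle\mathsf P\Psi,\Theta\rangle|=O(D\log D)$$
at every $E\in K$. The function $p$ has bounded derivatives, so the heat equation gives
$$\mathbb E\,p(\sigma\Pi\Gamma_3)-p(0)=\frac12\int_0^{\sigma^2}\mathbb E\,\Delta p(\sqrt u\,\Pi\Gamma_3)\,du=O(\sigma^2D\log D).$$
Replacing $\phi$ by $\phi_0$ changes each of the two probabilities by at most $1/50$. ∎

**Remark 3.10 (The role of forward evolution).** A backward query would reverse the sign of the square in (6), and would move $(S,Y)$ along $-\mathcal C$. The algorithm may well be able to reverse $L+E$, by flipping the sign of $Z$. The proof only needs $A$ to run forward.

## 4 Applications

### 4.1 Rigid subspaces give hard testing problems

**Lemma 4.1.** *Let $K$ be $r$-rigid of dimension $m\ge1$, with $D\ge2$ and $1\le r\le D$. Suppose that $V$ contains $H(A,L,0)$ for all $(A,L)\in\mathcal X$ and is orthogonal to $Z\otimes K$. Then*
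$$T(V,\varepsilon)=\Omega\left(\frac{r\sqrt m}{\varepsilon D\sqrt{\log D}}\right)\qquad\text{whenever}\qquad\varepsilon\le\frac{c\sqrt m}{D^2\sqrt{\log D}} .$$

*Proof.* Choose $\sigma=c_1/\sqrt{D\log D}$ so that the bound in Theorem 3.9 is at most $2/25$. Let $E=\sigma\Pi\Gamma_3$. By Markov's inequality and the bound $\Pr[\chi_m^2\le um]\le(eu)^{m/2}$ for $u<1$, with probability at least $0.98$ we have
$$\|A\|_{\rm op}+\|L\|_{\rm op}+\|E\|_{\rm op}\le C_1D\qquad\text{and}\qquad\|E\|_F>c_2\sigma\sqrt m .$$
On this event,
$$\operatorname{dist}(H(A,L,E),V)=\frac{\|E\|_F}{\sqrt D}>\varepsilon_0:=\frac{c_1c_2\sqrt m}{D\sqrt{\log D}} .$$

Multiply both ensembles by $\lambda=\varepsilon/\varepsilon_0$. For $c$ small enough, $\lambda\le1/(C_1D)$. The scaled ensembles then give valid yes- and no-instances, each with probability at least $0.98$. A tester must therefore separate their acceptance probabilities by at least $1/3-0.04>2/25$.

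An algorithm using time $T$ on $\lambda H$ is an algorithm using time $\lambda T$ on $H$. Theorem 3.9 forces $\lambda T>r$, that is, $T>r\varepsilon_0/\varepsilon$. ∎

### 4.2 Some Pauli supports are much harder to test than certification

**Lemma 4.2.** *There is a constant $j_0$ such that, for every $D=2^j$ with $j\ge j_0$, some set $\mathcal B_j$ of at least $D^2/32$ Pauli operators on $j$ qubits spans an $r$-rigid subspace with $r=\Omega(D/\log^6D)$.*

*Proof.* Draw $D^2/16$ operators as in Lemma 2.2, with $r=\lfloor D/(16C\log^6D)\rfloor$. Each draw repeats an earlier one with probability at most $1/16$. By Markov's inequality, at least $D^2/32$ distinct operators appear with probability at least $7/8$. Fix an outcome for which this and the conclusion of Lemma 2.2 both hold, and let $\mathcal B_j$ be the set of operators drawn.

Let $\Pi$ project onto the complex span of $\mathcal B_j$. Every $X$ of rank at most $r$ satisfies
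$$\|\Pi X\|_F^2\le\frac1D\sum_i|\operatorname{Tr}(P_iX)|^2\le\frac9{64}\|X\|_F^2 .$$
For $W$ in the span and a projector $Q$ of rank at most $r$, it follows that
$$\|WQ\|_F^2=\langle W,\Pi(WQ)\rangle\le\tfrac38\|W\|_F\|WQ\|_F .$$
So the span is $r$-rigid. ∎

To obtain a single property that is hard at every precision, we combine these sets using a small flag register.

**Theorem 4.3.** *For every $n\ge1$ and $1\le s\le4^n$, there is a set $\mathcal S\ni I$ of at most $s$ Pauli operators on $n$ qubits such that, for all $0<\varepsilon\le1/2$,*
$$T(V_{\mathcal S},\varepsilon)=\Omega\left(\frac\mu{\varepsilon\log^7(2\mu)}\right),\qquad\mu=\min\{1/\varepsilon,\sqrt s\}.$$

*Proof.* If some Pauli operator $P$ is missing from $\mathcal S$, then a tester distinguishes $0$ from $2\varepsilon P$. The two final states differ in norm by at most $2\varepsilon T$, so $T=\Omega(1/\varepsilon)$. This handles bounded $\mu$. In particular, for bounded $s$ we can take $\mathcal S=\{I\}$.

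Otherwise, let $J$ be the largest integer with $4(J+1)4^J\le s$. Then $2^J=\Theta(\sqrt{s/\log s})$, and we may assume $J\ge j_0$. Set aside $f=\lceil\log_4(J+1)\rceil$ flag qubits and $J$ data qubits. This is possible because $4^{f+J}\le s\le4^n$. Choose distinct nonidentity Pauli operators $Z_1,\dots,Z_J$ on the flag qubits.

Let $\mathcal S$ consist of all Pauli operators supported on these $f+J$ qubits, except for
$$Z_j\otimes P,\qquad j_0\le j\le J,\quad P\in\mathcal B_j,$$
where $\mathcal B_j$ acts on the first $j$ data qubits.

For each such $j$, Lemma 4.1 applies with $D=2^j$ and $K=\operatorname{span}\mathcal B_j$. Here $Z$ is $Z_j$ tensored with the identity on the remaining qubits. We obtain
$$T(V_{\mathcal S},\varepsilon)=\Omega\left(\frac D{\varepsilon\log^{13/2}D}\right)\qquad\text{whenever}\qquad D\sqrt{\log D}\le\frac{c_3}\varepsilon .$$
Once $\mu$ exceeds an absolute constant, the largest admissible $D$ is $\Theta(\mu/\sqrt{\log\mu})$. This choice gives the theorem. ∎

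### 4.3 General subspaces give a smaller logarithmic loss

Here rigidity comes from the usual net argument for Dvoretzky's theorem [MS86], as in the construction of highly entangled subspaces in [HLW06]. Lemma 2.2 is not needed.

**Theorem 4.4.** *For every sufficiently large $n$, there is a subspace $V\ni I$ of $n$-qubit Hamiltonians such that $T(V,\varepsilon)=\Omega(2^n/(\varepsilon\sqrt n))$ for all $\varepsilon\le c2^{-n}/\sqrt n$.*

*Proof.* Let $D=2^{n-1}$ and $r=\lfloor c_1D\rfloor$. Let $\nu(W)$ be the maximum of $\|WQ\|_F$ over projectors $Q$ of rank at most $r$. This norm is $1$-Lipschitz and is at most $\sqrt r\|W\|_{\rm op}$. Its mean on the unit sphere of $\mathsf H$ is therefore $O(\sqrt{r/D})$, which is at most $1/8$ for small $c_1$.

Take a subspace of dimension $m=\lfloor c_2D^2\rfloor$ and a $1/2$-net of its unit sphere with at most $5^m$ points. For small $c_2$, Lévy's inequality and a union bound give a rotation after which $\nu\le1/4$ on the whole net. Then $\nu\le\frac12\|\cdot\|_F$ on the rotated subspace $K$. For $W=W_1+iW_2$ with $W_1,W_2\in K$,
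$$\nu(W)\le\tfrac12(\|W_1\|_F+\|W_2\|_F)\le\|W\|_F/\sqrt2 .$$
So $K$ is $r$-rigid. Apply Lemma 4.1 to $V=(Z\otimes K)^\perp$, where $Z$ is the Pauli $Z$ operator on the first qubit. ∎

## 5 No linear model is substantially harder

Our tester starts from the postselected Bell-state evolution of Kallaugher and Liang [KL25]. We cancel the allowed terms by Pauli conjugations, a known way to reverse dynamics of known support (see [OKSM24]). Cancelling them everywhere would slow the evolution by a factor of about $s$. We cancel them only on the component that has left the initial state, so the signal loses only a square root.

**Theorem 5.1.** *Let $I\in V\subseteq V_{\mathcal S}$, where $|\mathcal S|=s$, and let $0<\varepsilon<1$. Then $T(V,\varepsilon)=O(\min\{1/\varepsilon^2,\sqrt{s+2^n}/\varepsilon\})$.*

*Proof.* Every unital completely positive map has the form $\Lambda(H)=U^\dagger(H\otimes I)U$ for an isometry $U$. As $j\to\infty$, the operators $(U^\dagger(e^{-itH/j}\otimes I)U)^j$ converge to $e^{-it\Lambda(H)}$, uniformly for $\|H\|_{\rm op}\le1$. By measuring $UU^\dagger$ after each short query, we can thus implement $e^{-it\Lambda(H)}$ to any accuracy with evolution time $t$.

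Let $|\Phi\rangle$ be the maximally entangled state on $2n$ qubits. Let $Q$ project onto the complex span of the vectors $(X\otimes I)|\Phi\rangle$ with $X\in V^\perp$. Then $Q|\Phi\rangle=0$, and $|e\rangle=Q(H\otimes I)|\Phi\rangle$ has norm $\gamma=\operatorname{dist}(H,V)$. We work on the range of $|\Phi\rangle\langle\Phi|+Q$. Each trial starts in $|\Phi\rangle$, evolves, and measures $Q$. The tester rejects if any trial yields the outcome $Q$.

*The bound $O(1/\varepsilon^2)$.* This part is the argument of [KL25]. Evolve for unit time under the compression of $H\otimes I$ to our space. Its energy in the state $|\Phi\rangle$ lies in $[-1,1]$ and has variance $\gamma^2$. Let $\lambda,\lambda'$ be independent samples of this energy. The rejection probability is
$$1-\mathbb E\cos(\lambda-\lambda')\ge\mathbb E(\lambda-\lambda')^2/4=\gamma^2/2,$$
and it is zero when $\gamma=0$. So $O(1/\varepsilon^2)$ trials suffice.

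*The bound $O(\sqrt{s+2^n}/\varepsilon)$.* Put $\beta=1/(s+16\cdot2^n)$ and $\delta=\beta/(1-\beta)$. Let $h_0=2^{-n}\operatorname{Tr}H$, and let $H_{\mathcal S}$ be the projection of $H$ onto $V_{\mathcal S}$. Let $\omega(P,P')=\pm1$ be the commutation sign of two Pauli operators. The map
$$\mathcal N(H)=h_0I-\delta(H_{\mathcal S}-h_0I)=4^{-n}\sum_P\Big(1-\delta\sum_{P'\in\mathcal S\setminus\{I\}}\omega(P,P')\Big)PHP$$
is unital, and it is completely positive because $\delta(s-1)\le1$. With $\Sigma=|\Phi\rangle\langle\Phi|+\sqrt\beta\,Q$, the same is true of
$$\Lambda(H)=\Sigma(H\otimes I)\Sigma+(1-\beta)\,Q(\mathcal N(H)\otimes I)Q .$$
Expanding,
$$\Lambda(H)=h_0I+\sqrt\beta\,\big(|e\rangle\langle\Phi|+|\Phi\rangle\langle e|\big)+\beta\,Q\big((H-H_{\mathcal S})\otimes I\big)Q .$$
If $H\in V$, only the scalar term remains, and no trial rejects.

Suppose instead that $\gamma>\varepsilon$. The last term has operator norm at most $\beta2^{n/2}\gamma\le\sqrt\beta\gamma/4$. The middle term rotates $|\Phi\rangle$ toward $|e\rangle$ by the angle $\theta=t\sqrt\beta\gamma$. After time $t$, the component in the range of $Q$ thus has norm at least $\sin\theta-\theta/4$. This exceeds $1/3$ for $\theta\in[1/2,1]$.

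Run $20$ trials at each of the times $t=2^{-j}/(\varepsilon\sqrt\beta)$, for $0\le j\le\lceil\log(1/\varepsilon)\rceil$. Since $\varepsilon<\gamma\le1$, one of these times has $\theta\in[1/2,1]$. The tester therefore rejects with probability at least $1-(8/9)^{20}>0.9$. Its total time is $O(1/(\varepsilon\sqrt\beta))$. ∎

**Corollary 5.2.** *For $k\le n/6$, testing $k$-locality takes forward evolution time $O(\min\{1/\varepsilon^2,2^{n/2}/\varepsilon\})$. This is optimal up to a constant when $k\le n/8$, $n\ge7$ and $\varepsilon<1/4$.*

*Proof.* Let $h_2$ be the binary entropy. The number of Pauli operators of weight at most $n/6$ is at most $3^{n/6}2^{h_2(1/6)n}<2^n$, so Theorem 5.1 gives the upper bound. The lower bound is (1), which [ELZ26, Result 1] proves under the stated conditions. ∎

**Remark 5.3 (Time reversal).** With backward evolution, time $O(1/\varepsilon)$ suffices for every $V$, as shown for locality in [KL25]. Indeed, for $t=\varepsilon/4$, the amplitude $\|Q(e^{-itH}\otimes I)|\Phi\rangle\|$ is within $t^2/2=t\varepsilon/8$ of $t\gamma$. Amplitude estimation [BHMT02] determines it to accuracy $t\varepsilon/4$ using $O(1/(t\varepsilon))$ forward and backward queries of duration $t$.
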